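# Exact noise conditions for kernel estimation of time varying AR(1)–processes with local stationarity and periodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bardet and Doukhan proved central limit theorems for a kernel estimator in the periodic, locally stationary model $X_t=a_t(t/nT)X_{t-1}+\xi_t$, for coefficients of regularity $\rho\le2$. For every $\rho>0$, we find all the centred noise laws for which their central limit theorem holds. For $\rho\le 1$ the condition is $L(x^2)\sim L(x)$, where $L$ is the truncated second moment, so the variance may be infinite. For $\rho>1$, at a point where the coefficient has non-zero slope, it is a weak moment of order $4\rho/(\rho+1)$. No symmetry is needed. We also obtain the stable limits that appear below this threshold, and the exact order $4-2/\rho$ required for the quadratic risk to attain the minimax rate.

## 1. Introduction

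Local stationarity, developed by Dahlhaus [6], provides an asymptotic framework for time series whose dynamics change slowly. Bardet and Doukhan [3] combined it with seasonality in the model

$$X_t=a_t\Big(\frac t{nT}\Big)X_{t-1}+\xi_t,\qquad 1\le t\le nT,\qquad X_0=0,\qquad a_{t+T}\equiv a_t, \tag{1.1}$$

where the period $T$ is known and the noise is i.i.d. and centred. For coefficients of regularity $\rho\le 2$, they showed that a kernel estimator $\widehat a_s(u)$ with bandwidth $b_n$ is asymptotically normal in two situations:

- the variance is finite and $nb_n^{2(\rho\wedge1)+1}\to0$ (their Theorem 2.1);
- $1\le\rho\le2$, the noise is symmetric with a moment of order $4-2\rho/(5\rho-4)$, and $nb_n^{2\rho+1}\to0$ (their Theorem 2.2).

For $\rho=2$ this order is $10/3$, and bandwidths proportional to $n^{-1/5}$ are also allowed. Their Remark 2.2 leaves open whether the minimax rate holds in $\mathbb L^2$.

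Later work has widened the class of models. Bardet, Doukhan and Wintenberger [4] treat infinite memory processes, and recover the result for $T=1$, $\rho\le1$ and finite variance. The local central limit theorem of Dahlhaus, Richter and Wu [7] uses four moments for quadratic statistics. Kristensen and Lee [12] handle the local constant estimator at bandwidth $n^{-1/5}$ through the covariances of the Hessian, which again means four moments here. Nishi [14] assumes more than four. Akashi, Fokianos and Hirukawa [1] allow infinite variance, for a different, self-weighted estimator and with $nb_n^3\to0$. All these conditions are sufficient ones.

We keep the estimator of [3] and give conditions that are necessary and sufficient among all centred noise laws (Theorem 2.1). Both theorems of [3] are improved, and in a way that admits no further weakening of the noise condition. Finite variance is replaced by $L(x^2)\sim L(x)$. The order $10/3$ is replaced by $8/3$, and symmetry is removed. Every $\rho>0$ is covered, as is the optimal bandwidth. We also describe the limits obtained when these conditions fail (Theorems 2.2 and 2.3), and we answer the question on the $\mathbb L^2$ rate for the estimator projected on a bounded interval (Theorem 2.4).

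Several ideas come from models without time variation. Davis and Resnick [8, 9] studied sample covariances and correlations of heavy-tailed moving averages by separating squares from cross products, each with its own normalisation. Gaussian limits beyond finite variance appear in [8]. Anderson and Meerschaert [2] found stable limits for periodic sample autocorrelations when the fourth moment is infinite. Maller [13] proved that the domain of attraction of the normal law is closed under independent products. We use the characteristic function method of Tikhomirov [15]. Our converse is in the spirit of the theorem of Giné, Götze and Mason [10] on Student's statistic.

Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs.

## 2. Asymptotic behaviour of the kernel estimator for periodic tvAR(1) processes

### 2.1. Definitions and first properties

Throughout, $(\xi_t)_{t\in\mathbb Z}$ are independent copies of a variable $\xi$ with $\mathbb E|\xi|<\infty$, $\mathbb E\xi=0$ and $\mathbb P(\xi=0)<1$. Put $\sigma^2=\mathbb E\xi^2\in(0,\infty]$ and

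$$\bar F(x)=\mathbb P(|\xi|>x),\qquad L(x)=\mathbb E[\xi^2;|\xi|\le x],\qquad \Lambda(x)=\mathbb E[\xi_1^2\xi_2^2;|\xi_1\xi_2|\le x].$$

For $\rho>0$, let $k$ be the largest integer smaller than $\rho$. The class $\mathcal C^\rho$ consists of the functions on $[0,1]$ whose $k$-th derivative is Hölder of order $\rho-k$. The following two assumptions are always in force.

**Assumption (A($\rho$)).** We have $a_{t+T}\equiv a_t$ and $a_t\in\mathcal C^\rho$ for all $t$, and $\sup_v|a_1(v)\cdots a_T(v)|<1$.

**Assumption (K($\rho$)).** The kernel $K$ is Lipschitz, $|K(z)|\le Ce^{-c|z|}$ for some $C,c>0$, $\int K=1$, and $\int z^jK(z)\,dz=0$ for all integers $1\le j<\rho$.

These follow from the assumptions of the theorems in [3], where each $|a_t|$ must stay below one.

Fix $s\in\{1,\dots,T\}$ and $u\in(0,1)$. A *bandwidth* is a positive sequence $b=b_n\to0$ such that $m=m_n=nb_n\to\infty$. Write

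$$N=nT,\qquad I=\{s,s+T,\dots,s+(n-1)T\},\qquad z_t=\frac{t/N-u}{b},\qquad K_t=K(z_t).$$

The estimator of [3] is

$$\widehat a_s(u)=\frac{\sum_{t\in I}K_tX_tX_{t-1}}{\sum_{t\in I}K_tX_{t-1}^2},$$

taken to be $0$ when the denominator vanishes.

Iterating (1.1) gives $X_{t-1}=\sum_{j\ge1}c_{t,j}\xi_{t-j}$, where $c_{t,j}=\prod_{i=1}^{j-1}a_{t-i}((t-i)/N)$ for $j<t$ and $c_{t,j}=0$ for $j\ge t$. Define

$$g_t=\sum_{j\ge1}c_{t,j}^2,\qquad c_j(v)=\prod_{i=1}^{j-1}a_{s-i}(v),\qquad g(v)=\sum_{j\ge1}c_j(v)^2=\frac{\sum_{j=1}^Tc_j(v)^2}{1-(a_1(v)\cdots a_T(v))^2}.$$

For $1\le q\le T$, let $\kappa_q=\sum_{l\ge0}c_{q+lT}(u)^2$. Then $g\in\mathcal C^\rho$ and $\kappa_1\ge1$. The limiting variance and the deterministic centring are

$$V=\frac{\int K^2}{g(u)},\qquad \bar a_n=\frac{\sum_{t\in I}K_tg_t\,a_s(t/N)}{\sum_{t\in I}K_tg_t}.$$

Neither depends on the noise law.

**Definition 2.1.** The *order* $p$ of $a_s$ at $u$ is the smallest integer $j$ such that $1\le j<\rho$ and $a_s^{(j)}(u)\neq0$. If there is no such integer, $p=\rho$.

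In all cases $|a_s(v)-a_s(u)|\le C|v-u|^p$. We have $p=\rho$ when $\rho\le1$, and $p=1$ when $\rho>1$ and $a_s'(u)\ne0$.

**Proposition 2.1.** *For every bandwidth:*

1. *$\bar a_n-a_s(u)=O(b^p)$, and it is $o(b^p)$ if $p<\rho$.*
2. *$\bar a_n-a_s(u)=O(b^\rho)+o(m^{-1/2})$.*
3. *If $\rho=2$ and the $a_t$ are twice continuously differentiable, then $\bar a_n-a_s(u)=b^2B_s(u)+o(b^2+m^{-1/2})$, where*
$$B_s(u)=\Big(\frac{a_s''(u)}2+\frac{a_s'(u)g'(u)}{g(u)}\Big)\int z^2K(z)\,dz.$$

### 2.2. Asymptotic normality of the estimator

Consider two statements. The first is the central limit theorem of [3]. The second also includes the optimal bandwidths.

**(C)** For every bandwidth with $nb_n^{2\rho+1}\to0$, $\ \sqrt{nb_n}\,(\widehat a_s(u)-a_s(u))\xrightarrow{\mathcal L}\mathcal N(0,V)$.

**(C′)** For every bandwidth with $nb_n^{2\rho+1}=O(1)$, $\ \sqrt{nb_n}\,(\widehat a_s(u)-\bar a_n)\xrightarrow{\mathcal L}\mathcal N(0,V)$.

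**Theorem 2.1.** *Let $\rho>0$.*

1. *If $p=\rho$, each of* (C) *and* (C′) *is equivalent to*
$$\lim_{x\to\infty}L(x^2)/L(x)=1. \tag{2.1}$$
2. *If $p<\rho$, put $\beta^*=4\rho/(\rho+p)\in(2,4)$. Then, with $x\to\infty$,*
$$\mathrm{(C)}\iff\bar F(x)=O(x^{-\beta^*}),\qquad\qquad \mathrm{(C')}\iff\bar F(x)=o(x^{-\beta^*}).$$

**Remark 2.1.** For $1<\rho\le2$ we have $4\rho/(\rho+1)<4-2\rho/(5\rho-4)$, so the condition of [3] is never necessary in this range.

In the setting of Proposition 2.1(3), suppose that $a_s'(u)\ne0$, $\sigma^2<\infty$ and $b_n=b_0n^{-1/5}$. The proof shows that

$$\sqrt{nb_n}\,(\widehat a_s(u)-a_s(u))\xrightarrow{\mathcal L}\mathcal N\big(b_0^{5/2}B_s(u),V\big)\iff x^{8/3}\bar F(x)\to0 .$$

Thus two moments are not enough when $\rho=2$. The parenthesis in [3, Theorem 2.2] that attaches the order $2$ to $\rho=2$ should refer to $\rho=1$.

**Remark 2.2.** When $\sigma^2<\infty$, the function $\sigma^2g$ is $\gamma^{(2)}_{s-1}$ in the notation of [3]. The limit is printed there with $\gamma_s^{(2)}$. The index should be $s-1$, because the regressor is $X_{t-1}$.

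The next result concerns a single, arbitrary bandwidth. It assumes that $L$ is slowly varying, which holds under (2.1) and in particular when $\sigma^2<\infty$. For large $n$, set

$$y_n=\sup\{x:mL(x)\ge x^2\},\quad r_n=\sup\{x:m\Lambda(x)\ge x^2\},\quad \theta_n=\frac{\Lambda(r_n)}{L(y_n)^2},\quad x_n=\Big(\frac{r_n}{b_n^{p}}\Big)^{1/2}.$$

By monotonicity, $y_n^2=mL(y_n)$ and $r_n^2=m\Lambda(r_n)$. If $\sigma^2<\infty$, then $\theta_n\to1$ and $x_n\sim\sigma m^{1/4}b^{-p/2}$.

**Theorem 2.2.** *Let $L$ be slowly varying, fix a bandwidth, and consider the convergence*

$$\sqrt{m/\theta_n}\,(\widehat a_s(u)-\bar a_n)\xrightarrow{\mathcal L}\mathcal N(0,V). \tag{2.2}$$

1. *It holds if $m\,\mathbb E\min(\xi^4/x_n^4,\,|\xi|/x_n)\to0$, and in particular if $mb^{2p}=O(\theta_n)$.*
2. *If $p<\rho$, then (2.2) implies*
$$m\,\mathbb E\min(\xi^4/x_n^4,\,1)\to0. \tag{2.3}$$
3. *If $K$ has compact support, then (2.3) implies (2.2).*

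### 2.3. Stable limits and quadratic risk

For $p<\rho$, put $H(z)=a_s^{(p)}(u)z^pK(z)/p!$.

**Theorem 2.3.** *Let $p<\rho$ and $\bar F(x)\sim c_0x^{-\beta}$, with $c_0>0$ and $2<\beta<4$. Put $\gamma=\beta/2$. For every bandwidth we can write*

$$\widehat a_s(u)-\bar a_n=m^{-1/2}\,\mathcal G_n+\frac{b^p\,m^{1/\gamma-1}}{\sigma^2g(u)}\,\mathcal S_n ,$$

*where $(\mathcal G_n,\mathcal S_n)$ converges in law to an independent pair $(\mathcal G,\mathcal S)$. Here $\mathcal G\sim\mathcal N(0,V)$, and $\mathcal S$ is $\gamma$-stable with*

$$\log\mathbb Ee^{\mathrm i\tau\mathcal S}=c_0\sum_{q=1}^T\kappa_q^{\gamma}\int\psi(\tau H(z))\,dz,\qquad \psi(\tau)=\gamma\int_0^\infty\frac{e^{\mathrm i\tau x}-1-\mathrm i\tau x}{x^{\gamma+1}}\,dx.$$

A ratio such as $\widehat a_s(u)$ need not have moments. To study the risk, we therefore use its projection $\widetilde a_s(u)$ on $[-A_0,A_0]$, for a fixed $A_0>\|a_s\|_\infty$. In the setting of [3] one can take $A_0=1$.

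**Theorem 2.4.** *Let $\sigma^2<\infty$, let $K\ge0$ have compact support (so that $\rho\le2$), and let $b_n=b_0n^{-1/(2\rho+1)}$. Then*

$$\mathbb E(\widetilde a_s(u)-a_s(u))^2=O\big(n^{-2\rho/(2\rho+1)}\big)\iff\bar F(x)=O\big(x^{-(4-2p/\rho)}\big).$$

**Remark 2.3.** For $p=\rho$ this tail condition follows from finite variance. For $p<\rho$ we have $4-2p/\rho>\beta^*$. The estimator can therefore be asymptotically normal at the minimax rate while its quadratic risk misses that rate.

## 3. Examples

### 3.1. Student noise

Take $\rho=2$, $a_s'(u)\ne0$, the Epanechnikov kernel and $b_n=b_0n^{-1/5}$. For Student noise with $\beta$ degrees of freedom, the results of [3] apply when $\beta>10/3$. Section 2 gives the following.

| $\beta$ | Order of $\widehat a_s(u)-\bar a_n$ | Limit law | Risk $O(n^{-4/5})$ |
|---|---|---|---|
| $\beta\ge3$ | $n^{-2/5}$ | Gaussian | yes |
| $8/3<\beta<3$ | $n^{-2/5}$ | Gaussian | no |
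| $\beta=8/3$ | $n^{-2/5}$ | Gaussian plus independent $4/3$-stable | no |
| $2<\beta<8/3$ | $n^{-1+8/(5\beta)}$ | $\beta/2$-stable | no |

The $t(3)$ noise simulated in [3] belongs to the first row.

### 3.2. Infinite variance

Let $nb_n^{2p+1}\to0$ and $\bar F(x)\sim c_0x^{-2}(\log x)^{\tau-1}$ with $\tau\ge0$, so that $\sigma^2=\infty$.

If $\tau=0$, then $L(x)\sim2c_0\log\log x$ and (2.1) holds. The limit is $\mathcal N(0,V)$, exactly as with finite variance.

If $\tau>0$, then $L(x)\sim(2c_0/\tau)(\log x)^\tau$. The formula $\Lambda(x)=\int L(x/z)\,dL(z)$ gives $\theta_n\to\theta=\Gamma(1+\tau)^2/\Gamma(1+2\tau)<1$. By Theorem 2.2, the limit at rate $\sqrt{nb_n}$ is $\mathcal N(0,\theta V)$. For $t(2)$ noise, $\theta=1/2$.

## 4. Proofs

The letters $C,c$ denote positive constants independent of $n$, and $n$ is taken large. We often omit the index $n$.

By (A($\rho$)), every product of $T$ consecutive coefficients in (1.1) is bounded in modulus by a constant smaller than one. Products of $j$ consecutive coefficients therefore decay geometrically in $j$. Comparing two products factor by factor, we find $\alpha<1$ such that, for $t\in I$, $j\ge1$ and $v\in[0,1]$,

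$$|c_{t,j}|+|c_j(v)|\le C\alpha^j,\qquad |c_{t,j}-c_j(v)|\le C\alpha^j\big\{(|t/N-v|+1/N)^{\rho\wedge1}+\alpha^t\big\}. \tag{4.1}$$

Interpolating between the Lipschitz bound and the exponential bound on $K$ gives

$$|K(z)-K(z')|\le C|z-z'|^{2/3}\big(e^{-c|z|}+e^{-c|z'|}\big). \tag{4.2}$$

*Proof of Proposition 2.1.* Put $d_t=a_s(t/N)-a_s(u)$. The points $z_t$, $t\in I$, have spacing $1/m$. By (4.1), $m^{-1}\sum_IK_tg_t\to g(u)$, so it suffices to study $m^{-1}\sum_IK_tg_td_t$.

This sum is $O(b^p)$, because $|d_t|\le Cb^p|z_t|^p$. If $p<\rho$, its quotient by $b^p$ tends to $g(u)\int H=0$. This proves 1.

By (4.1), replacing $g_t$ with $g(t/N)$ changes the sum by $O(b^pn^{-(\rho\wedge1)}+1/m)=o(b^\rho+m^{-1/2})$. Now expand the function $(a_s-a_s(u))g\in\mathcal C^\rho$ at $u$, where it vanishes. For integers $1\le j<\rho$, (4.2) and (K($\rho$)) give

$$m^{-1}\sum_{t\in I}K_tz_t^j=O(m^{-2/3}+e^{-c/b}).$$

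The Taylor remainder contributes $O(b^\rho)$, which proves 2. Keeping the second order term gives 3. ∎

From now on $g$ stands for $g(u)$. Call a deterministic array $f=(f_t)$ *local* if $|f_t|\le Ce^{-c|z_t|}$. Then $\sum_t|f_t|^\delta=O(m)$ for every $\delta>0$. For a local array supported by $I$, expanding the square gives

$$Q(f):=\sum_tf_tX_{t-1}^2=\sum_if_i^*\xi_i^2+U(f),$$

where

$$f_i^*=\sum_{j\ge1}f_{i+j}c_{i+j,j}^2,\qquad U(f)=2\sum_{j<j'}\sum_tf_tc_{t,j}c_{t,j'}\xi_{t-j}\xi_{t-j'}.$$

We use two arrays supported by $I$, namely $K=(K_t)$ and $w_t=K_t(a_s(t/N)-\bar a_n)/b^p$. The second is local by Proposition 2.1. Put

$$\nu=K^*,\qquad\omega=w^*,\qquad D=Q(K),\qquad M=\sum_{t\in I}K_tX_{t-1}\xi_t.$$

When $D\ne0$,

$$\widehat a_s(u)-\bar a_n=\frac{M+b^pQ(w)}{D}. \tag{4.3}$$

**Lemma 4.1.** *Let $f$ be local and supported by $I$.*

1. *The array $f^*$ is local and $\sum f_i^*=\sum f_tg_t$. In particular, $\sum\nu_i\sim mg$ and $\sum\omega_i=0$.*
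2. *$\mathbb E|U(f)|\le Cm$. If $\sigma^2<\infty$, then $\mathbb EU(f)^2+\mathbb EM^2\le Cm$.*
3. *If $K$ has compact support, there is a set $\mathcal W$ of $O(m)$ indices such that $\sum_{i\notin\mathcal W}|\omega_i|^{1/2}\le C$.*
4. *If $p<\rho$, then $\omega_i=\kappa_qH(z_i)+o(1)$ for $i\equiv s-q \pmod T$, uniformly for bounded $z_i$. In particular, $|\omega_i|\ge c$ for at least $cm$ indices.*

*Proof.* Item 1 follows from (4.1), the identity $z_{i+j}-z_i=j/(mT)$ and the definition of $\bar a_n$.

For 2, fix $j<j'$. The products $\xi_{t-j}\xi_{t-j'}$ are integrable, and they are orthogonal in $t$ when $\sigma^2<\infty$. Sum the resulting $\mathbb L^1$ or $\mathbb L^2$ bounds over $j,j'$ using (4.1). The same argument applies to $M$.

For 3, note that $\omega_i$ decays geometrically with the distance from $i$ to the support of $(K_t)$.

For 4, Proposition 2.1(1) gives $w_t=H(z_t)+o(1)$ for $t\in I$, uniformly for bounded $z_t$. Apply (4.1), and recall that $\kappa_1\ge1$. ∎

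We use the following classical facts [5, Lemma 1]. Let $Y$ be a centred, non-degenerate variable and $L_Y(x)=\mathbb E[Y^2;|Y|\le x]$. Slow variation of $L_Y$ is equivalent to each of

$$x^2\mathbb P(|Y|>x)=o(L_Y(x)),\quad x\,\mathbb E[|Y|;|Y|>x]=o(L_Y(x)),\quad \mathbb E[Y^4;|Y|\le x]=o(x^2L_Y(x)). \tag{4.4}$$

Write $\mu(x)=\mathbb E[\xi;|\xi|\le x]$.

**Lemma 4.2.** *Let $L$ be slowly varying.*

1. *$\Lambda$ is slowly varying and $\mathbb E[\xi^2\mu(x/|\xi|)^2]=o(\Lambda(x))$. If $\sigma^2=\infty$, then $L=o(\Lambda)$.*
2. *Condition (2.1) implies $\theta_n\to1$. The converse holds when $b_n=n^{-\lambda}$ with $0<\lambda<1$.*
3. *For every $d\ge1$ and every finitely supported array $f$,*
$$\mathbb E\Big|\sum_tf_t\xi_t\xi_{t-d}\Big|\le Cr\Big\{\Big(\frac1m\sum f_t^2\Big)^{1/2}+\frac1m\sum|f_t|\Big\}.$$
4. *$U(K)=O_{\mathbb P}(r)$, $U(w)=O_{\mathbb P}(r)$, and $D/y^2\to g$ in probability.*

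*Proof.* **1.** For every $A$, we have $\Lambda(x)=\mathbb E[\xi^2L(x/|\xi|)]\ge L(A)L(x/A)$. Hence $L=O(\Lambda)$, and $L=o(\Lambda)$ if $\sigma^2=\infty$.

The function $\varphi(z)=z^2\bar F(z)+\mu(z)^2$ is $o(L(z))$ at infinity and is bounded by $2z^2$. Splitting at $|\xi|=x/A$ gives

$$\mathbb E[\xi^2\varphi(x/|\xi|)]\le\Lambda(x)\sup_{z\ge A}\frac{\varphi(z)}{L(z)}+2x^2\bar F(x/A).$$

Letting $x\to\infty$ and then $A\to\infty$ shows that the left side is $o(\Lambda(x))$. It equals $x^2\mathbb P(|\xi_1\xi_2|>x)+\mathbb E[\xi^2\mu(x/|\xi|)^2]$, so (4.4) completes the proof of 1. In particular, $y$ and $r$ are both $m^{1/2+o(1)}$.

**2.** We have $y^{1/4}\le\sqrt r\le y^{2/3}$. On the event $|\xi_1\xi_2|\le r$, the two factors cannot both exceed $\sqrt r$ in modulus. Therefore

$$L(\sqrt r)^2\le\Lambda(r)\le L(y)^2-\big(L(y)-L(\sqrt r)\big)^2+2r^2\bar F(y).$$

The last term is $2\Lambda(r)\,m\bar F(y)=o(\Lambda(r))$. Thus $\theta_n\to1$ if and only if $L(\sqrt r)/L(y)\to1$, and this follows from (2.1).

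Conversely, let $b_n=n^{-\lambda}$ and $\theta_n\to1$. For every large $x$ there is $n$ with $x\le y_n\le x^{9/8}$. Then $L(x^{3/4})/L(x)\ge L(y_n^{2/3})/L(y_n)\to1$. Three iterations give (2.1).

**3.** Split the sum according to the parity of $\lfloor t/d\rfloor$. Each part has independent centred terms. Truncate the products at $r$ and recentre. The bounded part has variance at most $\Lambda(r)\sum f_t^2$. The other part has $\mathbb L^1$ norm at most $2\sum|f_t|\,\mathbb E[|\xi_1\xi_2|;|\xi_1\xi_2|>r]$, and this last expectation is $o(r/m)$ by (4.4).

**4.** The bounds on $U$ follow from 3 and (4.1), and $r=o(y^2)$. The sum $\sum\nu_i\xi_i^2\mathbf 1_{|\xi_i|\le y}$ has mean $(g+o(1))y^2$ and variance $o(y^4)$, by (4.4). Finally,

$$\mathbb E\Big|\sum\nu_i\xi_i^2\mathbf 1_{|\xi_i|>y}\Big|^{1/2}\le Cm\,\mathbb E[|\xi|;|\xi|>y]=o(y).\qquad∎$$

The next lemma shows that $M$ is asymptotically Gaussian and independent of the weighted squares. Thus the two terms of (4.3) cannot compensate each other.

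**Lemma 4.3.** *Let $L$ be slowly varying, and let $(\ell_i)$ be finitely supported deterministic arrays with $\sum\ell_i^2\to0$. Put $Y_i=\ell_i\xi_i^2$, $S=\sum Y_i$ and $\Sigma=\sum\mathbb E(1\wedge Y_i^2)$.*

1. *If $S$ is tight, then $\Sigma$ is bounded. If $S\to0$ in probability, then $\Sigma\to0$.*
2. *If $\Sigma$ is bounded, then for all real $\tau,\tau'$,*
$$\mathbb Ee^{\mathrm i\tau M/r+\mathrm i\tau'S}=e^{-\tau^2g^2V/2}\,\mathbb Ee^{\mathrm i\tau'S}+o(1).$$

*In particular, $M/r\xrightarrow{\mathcal L}\mathcal N(0,g^2V)$.*

*Proof.* **1.** Let $(Y_i')$ be an independent copy of $(Y_i)$. Then

$$\sum_i\mathbb E\big(1-\cos\tau(Y_i-Y_i')\big)\le-\log|\mathbb Ee^{\mathrm i\tau S}|^2 .$$

If $S$ is tight, the right side is bounded on some interval $[0,\delta]$. If $S\to0$, it tends to zero uniformly there. Integrating over $\tau$ shows that $\Sigma'=\sum\mathbb E(1\wedge(Y_i-Y_i')^2)$ is bounded, or tends to zero, respectively. It remains to use, for a fixed large $A$,

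$$\mathbb P(|\xi|\le A)\,\Sigma\le2\Sigma'+2A^4\sum\ell_i^2 .$$

**2.** Fix $k\ge1$. For each pair $e=\{t-j,t\}$ with $t\in I$ and $1\le j\le k$, put

$$\pi_e=\xi_t\xi_{t-j}\mathbf 1_{|\xi_t\xi_{t-j}|\le r},\qquad\Delta_e=r^{-1}K_tc_j(u)(\pi_e-\mathbb E\pi_e),\qquad G=\sum_e\Delta_e .$$

By (4.1), Lemma 4.2(3) and the truncation bound in its proof, $\limsup_n\mathbb E|M/r-G|\le C\alpha^k$. It is therefore enough to prove the claim with $G$ in place of $M/r$, and $v_k=\sum_{j\le k}c_j(u)^2\int K^2$ in place of $g^2V$. Constants may now depend on $k$.

Each pair meets a bounded number of other pairs. We have $\mathbb E\pi_e\to0$. If $e$ and $e'$ share exactly one index, then $\mathbb E\pi_e\pi_{e'}=\mathbb E[\xi^2\mu(r/|\xi|)^2]=o(\Lambda(r))$. Together with (4.4), this gives

$$\operatorname{Var}G\to v_k,\qquad\sum_e\mathbb E\Delta_e^2=O(1),\qquad\sum_e\mathbb E\Delta_e^4\to0 .$$

Let $G_e=\sum_{e'\cap e\ne\emptyset}\Delta_{e'}$ and $S_e=\sum_{i\in e}Y_i$. The sum $\sum_e\Delta_eG_e$ has mean $\operatorname{Var}G$ and variance at most $C\sum\mathbb E\Delta_e^4$. Also $\sum\mathbb E|\Delta_e|G_e^2\le C\sum\mathbb E|\Delta_e|^3$. Hence

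$$\sum_e\Delta_eG_e\to v_k\ \text{ in }\mathbb L^2,\qquad\sum_e\mathbb E|\Delta_e|G_e^2\to0. \tag{4.5}$$

For $i\in e$ we have $\mathbb E(|\Delta_e|\mid\xi_i)\le C|K_t|\chi(\xi_i)/r$, where $\chi(x)=1+(|x|\wedge r)$. For $A\ge1$, split at $|\xi_i|=A$ and apply the Cauchy–Schwarz inequality:

$$\sum_e\mathbb E|\Delta_e|(1\wedge|S_e|)\le\frac{C}{\sqrt{\Lambda(r)}}\Big\{A^3\Big(\sum\ell_i^2\Big)^{1/2}+\big(\Sigma\;\mathbb E[\chi(\xi)^2;|\xi|>A]\big)^{1/2}\Big\}. \tag{4.6}$$

The left side tends to zero. If $\sigma^2<\infty$, this follows on letting $n\to\infty$ and then $A\to\infty$. If $\sigma^2=\infty$, it follows from $\mathbb E\chi(\xi)^2=O(L(r))=o(\Lambda(r))$.

Put $\Theta=\tau G+\tau'S$, $\Theta_e=\tau G_e+\tau'S_e$ and $\phi(\tau)=\mathbb Ee^{\mathrm i\Theta}$. Since $\Delta_e$ is centred and independent of $\Theta-\Theta_e$,

$$\phi'(\tau)=\mathrm i\sum_e\mathbb E\big[\Delta_e\,e^{\mathrm i\Theta}(1-e^{-\mathrm i\Theta_e})\big].$$

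Moreover, $|1-e^{-\mathrm i\Theta_e}-\mathrm i\tau G_e|\le\tau^2G_e^2/2+(2\wedge|\tau'S_e|)$. By (4.5) and (4.6), $\phi'(\tau)=-\tau v_k\phi(\tau)+o(1)$, locally uniformly in $\tau$. Hence $\phi(\tau)=e^{-\tau^2v_k/2}\phi(0)+o(1)$. ∎

The last lemma is the main step of the converse. It assumes nothing on the noise beyond integrability and centring.

**Lemma 4.4.** *Let $b_n=n^{-\lambda}$, with $\lambda<1$ so close to one that $m^2b^{\rho\wedge1}\to0$. If $Z_n=\sqrt m(\widehat a_s(u)-a_s(u))$ converges in law to $Z\sim\mathcal N(0,V)$, then $L$ is slowly varying.*

*Proof.* Suppose that $L$ is not slowly varying. Then $\sigma^2=\infty$. Within this proof, $y$ and $r$ are defined afresh.

**Step 1: choice of scales.** Let $W(x)=\mathbb E(\xi^2\wedge x^2)$. This function increases to infinity and is at most $x\mathbb E|\xi|$. The ratio $W(x)/x^2$ is continuous and decreases to zero. Put $A=W(m^{1/4})^{1/4}$, so that $A\to\infty$ and $A\le Cm^{1/16}$. Define $y$, $B$ and $r$ by

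$$B^2=mW(y)=Ay^2,\qquad r=\sqrt m\,W(y).$$

Then $y\ge m^{1/4}$. Writing $W=W(y)$, we get

$$A^4\le W,\qquad m\bar F(y)\le A,\qquad y=o(r/A).$$

By (4.4), there are $\delta>0$ and arbitrarily large $x$ with $\bar F(x)\ge2\delta W(x)/x^2$. For such an $x$, choose $n$ with $B_n\le x<B_{n+1}$. Then $\bar F(B_n)\ge2\delta W(B_{n+1})/B_{n+1}^2\ge2\delta/m_{n+1}$. We may therefore work along a subsequence on which

$$m\bar F(B)\ge\delta. \tag{4.7}$$

**Step 2: two independent variables.** The sum $\sum\nu_i(\xi_i^2\wedge y^2)$ has mean $(g+o(1))B^2$ and variance at most $Cmy^2W=CB^4/A$. Also $U(K)=O_{\mathbb P}(m)=o_{\mathbb P}(B^2)$. Hence

$$D/B^2=R_n+o_{\mathbb P}(1),\qquad R_n=g+\sum_i\nu_i\zeta_i,\qquad\zeta_i=(\xi_i^2-y^2)_+/B^2. \tag{4.8}$$

Let $\eta_i=\xi_i$ if $|\xi_i|\le y$. Otherwise let $\eta_i$ be a fresh draw from the law of $\xi$ given $|\xi|\le y$. The sequence $(\eta_i)$ is i.i.d. and independent of $(\zeta_i)$. Moreover, $|\eta_i|\le|\xi_i|$ and $\operatorname{Var}\eta_i\le(1+o(1))W$. Thus

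$$Y_n=r^{-1}\sum_{t\in I}\sum_{j\ge1}K_tc_{t,j}\eta_t\eta_{t-j}$$

is independent of $R_n$. Centring the $\eta_i$ and using orthogonality, we obtain

$$\operatorname{Var}Y_n=r^{-2}\Big\{(\operatorname{Var}\eta_1)^2\sum_{t\in I}K_t^2g_t+O(mW)\Big\}\le g^2V+o(1). \tag{4.9}$$

**Step 3: comparison of $M$ with $rY_n$.** By (4.1), (K($\rho$)) and the choice of $b$, there is $C_0$ such that

$$|\nu_{t-1}-\kappa_1K_t|\le C_0/m\qquad(t\in I). \tag{4.10}$$

For every integer $t\equiv s\pmod T$ and $t-T\le i\le t-1$, put $k_i=(|K_t|-C_0/m)_+$. The array $k$ is local and has $O(m\log m)$ non-zero entries. It satisfies $|\nu_i|\ge k_i$ for $i\equiv s-1$. By (4.2), for $j\ge0$,

$$\sum_{t\in I}\big||K_t|-k_{t-j}\big|\le C(1+j)m^{1/3}.$$

Now

$$|M-rY_n|\le C\sum_{t\in I}\sum_{j\ge1}|K_t|\alpha^j|\xi_t\xi_{t-j}|\big(\mathbf 1_{|\xi_t|>y}+\mathbf 1_{|\xi_{t-j}|>y}\big).$$

Replace $|K_t|$ by $k_t$ in front of the first indicator, and by $k_{t-j}$ in front of the second. The error is $O(m^{1/3})$ in $\mathbb L^1$. With $\xi^*=\max_ik_i^{1/2}|\xi_i|$, the new sum is at most

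$$C\xi^*\sum_ik_i^{1/2}\mathbf 1_{|\xi_i|>y}\sum_{j\ne0}\alpha^{|j|}|\xi_{i+j}|.$$

The double sum here has expectation at most $Cm\bar F(y)\le CA$.

Next, $J=\sum_IK_td_tX_{t-1}^2$ satisfies $\mathbb E|J|^{1/2}\le Cmb^{p/2}\to0$. We also have $\mathbb P(D=0)\to0$, because $Z_n$ is constant on that event and $Z$ has a continuous law. Off that event, $Z_nD/\sqrt m=M+J$. Therefore

$$Z_nD/\sqrt m=rY_n+A\xi^*O_{\mathbb P}(1)+o_{\mathbb P}(r). \tag{4.11}$$

**Step 4: very large innovations do not occur.** Put $h_n=1+|\mathbb EY_n|$. We claim that $A\xi^*=o_{\mathbb P}(h_nr)$. Otherwise, for some $\varepsilon>0$ and along a subsequence, $\mathbb P(\xi^*>\varepsilon h_nr/A)\ge\varepsilon$.

Take an independent copy $(\xi_i')$ of the noise, and put $\xi^{**}=\max_ik_i^{1/2}(|\xi_i|\vee|\xi_i'|)$. Let $E$ be the event on which:

- $\xi^{**}>\varepsilon h_nr/A$;
- this maximum is attained at some $i\equiv s-1$;
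- no index with $k_i>0$ has $|\xi_i|\wedge|\xi_i'|>y$.

The maxima over the $T$ residue classes are i.i.d. The third condition fails with probability $O(A^2m^{-1}\log m)=o(1)$. Hence $\mathbb P(E)\ge\varepsilon/T-o(1)$.

On $E$, exchange $\xi_i$ and $\xi_i'$ at the first maximising index $i\equiv s-1$. The event $E$, this index and $\xi^{**}$ depend only on the unordered pairs $\{\xi_l,\xi_l'\}$. The exchange therefore preserves them, as well as the joint law of the two sequences. It changes $\sum\nu_l\xi_l^2$ by at least $(\xi^{**})^2-Cy^2\ge(\xi^{**})^2/2$. Consequently,

$$\Big|\sum\nu_l\xi_l^2\Big|\ge(\xi^{**})^2/4$$

on a subset of $E$ of probability at least $\mathbb P(E)/2$.

On this subset $(\xi^{**})^2/m\ge\varepsilon^2W^2/A^2\to\infty$, so $U(K)$ is negligible in $D$. The right side of (4.11) is $A\xi^{**}O_{\mathbb P}(1)$ there. Hence, on the same subset,

$$|Z_n|\le\frac{\sqrt mA}{\xi^{**}}\,O_{\mathbb P}(1)\le\frac{A^2}{W}\,O_{\mathbb P}(1)=o_{\mathbb P}(1).$$

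This contradicts $\mathbb P(Z=0)=0$ and proves the claim. Since $B^2=\sqrt m\,r$, (4.8) and (4.11) now give

$$Z_nR_n=Y_n+o_{\mathbb P}(h_n). \tag{4.12}$$

**Step 5: $h_n$ is bounded.** We recall a classical theorem [11, §§24–25]. If the row sums of an independent, uniformly negligible array converge in law, then the limit is infinitely divisible. Moreover, the sums of the laws of the terms converge to its Lévy measure, when tested against bounded continuous functions vanishing near zero. This applies to $R_n$ and to $R_n/h_n$, since $\mathbb P(\zeta_i\ne0)\le A/m\to0$.

Suppose that $h_n\to\infty$ along a subsequence. By (4.9) and (4.12), $R_n/h_n$ converges in law to $1/Z$. This symmetric law is then infinitely divisible, so its characteristic function $\phi$ is positive. With $\mathcal N$ standard normal, it follows that

$$\mathbb Ee^{-t^2/(2Z^2)}=\mathbb E\phi(t\mathcal N)\ge c/t\qquad(t\ge1).$$

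But the left side is at most $\mathbb P(Z^2>t)+e^{-t/2}$, a contradiction.

**Step 6: conclusion.** The triple $(Y_n,R_n,Z_n)$ is now tight, by (4.9) and (4.12). Along a subsequence it converges in law to $(Y,R,Z)$, where

$$Y=ZR,\qquad Y\text{ and }R\text{ are independent},\qquad\operatorname{Var}Y\le g^2V.$$

The variable $R$ is infinitely divisible. Let $\Pi$ be its Lévy measure.

Consider the measures $m\,\mathbb P(\zeta_1\in\cdot)$ restricted to $[1/2,\infty)$. By (4.7), their masses are at least $\delta$. By (4.10), $|\nu_i|\ge c$ for at least $cm$ indices, so the theorem just recalled shows that these measures are bounded and tight. Let $\varpi\ne0$ be a weak limit point. Keeping only the indices $i\equiv s-1$ and using (4.10), we get

$$\int\varphi\,d\Pi\ge\iint\varphi\big(\kappa_1K(z)x\big)\,dz\,\varpi(dx) \tag{4.13}$$

for every continuous $\varphi\ge0$ with compact support in $\mathbb R\setminus\{0\}$. In particular, $R$ is not constant.

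*Suppose that $K\ge0$.* Then $R\ge g$. From $0=\mathbb EZ=\mathbb EY\,\mathbb E(1/R)$ we get $\mathbb EY=0$. Hence

$$V=\mathbb EY^2\,\mathbb ER^{-2}\le g^2V\,\mathbb ER^{-2}<V,$$

a contradiction.

*Suppose that $K$ takes a negative value.* Its range then contains an interval $[-c,c]$. For $\varphi\ge0$, a change of variables gives $\int\varphi(K(z))\,dz\ge\operatorname{Lip}(K)^{-1}\int_{-c}^c\varphi$. By (4.13), $\Pi$ dominates a positive multiple of Lebesgue measure on a symmetric interval around zero.

Thus $R$ has an independent compound Poisson summand whose jumps are uniform on that interval. On every compact set, the law of this summand dominates a positive multiple of Lebesgue measure. It follows that $\mathbb P(|R|\le\varepsilon)\ge c\varepsilon$ for $0<\varepsilon\le1$. Since $Y=ZR$ is not almost surely zero, there is $c_1>0$ with

$$\mathbb P(|Z|\ge c_1/\varepsilon)\ge\mathbb P(|Y|\ge c_1)\,\mathbb P(|R|\le\varepsilon)\ge c'\varepsilon .$$

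This is impossible for a Gaussian variable. ∎

*Proof of Theorem 2.2.* Put $S=x_n^{-2}\sum\omega_i\xi_i^2$. Since $\sqrt{m/\theta_n}=y^2/r$, (4.3) and Lemma 4.2(4) give

$$\sqrt{m/\theta_n}\,(\widehat a_s(u)-\bar a_n)=\frac{M/r+S+o_{\mathbb P}(1)}{g+o_{\mathbb P}(1)}. \tag{4.14}$$

By Lemma 4.3, (2.2) holds as soon as $S\to0$ in probability. Split $S=S'+S''$ according to whether $|\xi_i|\le x_n$ or not. Because $\sum\omega_i=0$, the variable $S'$ is centred. Hence

$$\mathbb ES'^2\le Cmx_n^{-4}\,\mathbb E[\xi^4;|\xi|\le x_n],\qquad\mathbb E|S''|^{1/2}\le Cmx_n^{-1}\,\mathbb E[|\xi|;|\xi|>x_n].$$

This proves the first assertion of 1. If $mb^{2p}=O(\theta_n)$, then $x_n\ge cy$, and the condition of 1 follows from (4.4).

For 3, use Lemma 4.1(3). The terms of $S''$ indexed by $\mathcal W$ all vanish, except on an event of probability at most $Cm\bar F(x_n)\to0$. The sum of the other terms has absolute moment of order $1/2$ at most $C/x_n\to0$.

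For 2, apply Lemma 4.3 with $\ell_i=\omega_i/x_n^2$. This is allowed, since $\sum\ell_i^2\le Cb^{2p}/\Lambda(r)\to0$. If (2.2) holds, then $M/r+S\xrightarrow{\mathcal L}\mathcal N(0,g^2V)$ by (4.14). So $S$ is tight and $\Sigma$ is bounded. Lemma 4.3(2) with $\tau'=\tau$ gives $\mathbb Ee^{\mathrm i\tau S}\to1$. Hence $S\to0$ in probability, and $\Sigma\to0$. Finally, Lemma 4.1(4) gives $\Sigma\ge cm\,\mathbb E\min(\xi^4/x_n^4,1)$. ∎

*Proof of Theorem 2.1.* By Proposition 2.1(2), (C′) implies (C).

**a. Sufficiency.** If $p=\rho$ and (2.1) holds, then $\theta_n\to1$ by Lemma 4.2(2). Theorem 2.2(1) gives (C′).

Let $p<\rho$ and $\bar F(x)=O(x^{-\beta^*})$. Then $\sigma^2<\infty$, so $\theta_n\to1$ and

$$mx_n^{-\beta^*}\asymp(mb^{2\rho})^{p/(\rho+p)}. \tag{4.15}$$

Since $1<\beta^*<4$, integration of the tail gives $\mathbb E\min(\xi^4/x^4,|\xi|/x)=O(x^{-\beta^*})$. The same holds with $o$ in place of $O$ when $\bar F(x)=o(x^{-\beta^*})$. Theorem 2.2(1) and Proposition 2.1(2) give (C) in the first case and (C′) in the second.

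**b. (C) implies (2.1).** Use the bandwidth of Lemma 4.4, which satisfies $nb^{2\rho+1}\to0$. That lemma shows that $L$ is slowly varying. For this bandwidth $\theta_n=m^{o(1)}$, so $mb^{2p}=o(\theta_n)$ and (2.2) holds. Comparing (2.2) with (C) gives $\theta_n\to1$. Lemma 4.2(2) yields (2.1). This completes the case $p=\rho$.

**c. Necessity when $p<\rho$.** Assume (C). By b and Lemma 4.2(2), $\theta_n\to1$ for every bandwidth. Hence (2.3) holds whenever $nb^{2\rho+1}\to0$.

First take $b=n^{-\lambda}$ with $1/(2\rho+1)<\lambda<1/(2p+1)$. Then $x_n=m^{\delta+o(1)}$, where

$$\delta=\frac14+\frac{p\lambda}{2(1-\lambda)}<\frac12 .$$

From $m\bar F(x_n)\to0$ we get $\bar F(x)\le x^{-1/\delta+o(1)}$. So $\sigma^2<\infty$.

Suppose now that $v_k^{\beta^*}\bar F(v_k)\to\infty$ for some sequence $v_k\to\infty$. Put

$$m^{(k)}=1/\bar F(v_k),\qquad b^{(k)}=\big(\sqrt{m^{(k)}}/v_k^2\big)^{1/p},\qquad n_k=\lceil m^{(k)}/b^{(k)}\rceil .$$

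Then $m^{(k)}\to\infty$ and $m^{(k)}(b^{(k)})^{2\rho}=(m^{(k)}v_k^{-\beta^*})^{(\rho+p)/p}\to0$. After extraction, $(n_k)$ is strictly increasing. Set $b_{n_k}=b^{(k)}$, and $b_n=n^{-\lambda}$ for all other $n$.

This is a bandwidth with $nb_n^{2\rho+1}\to0$. However, $x_{n_k}\sim\sigma v_k$ and $m_{n_k}\bar F(v_k)\to1$, which contradicts (2.3). Hence $\bar F(x)=O(x^{-\beta^*})$.

Finally, under (C′), take $b_n=b_0n^{-1/(2\rho+1)}$. By (2.3) and (4.15), $x_n^{\beta^*}\bar F(x_n)\to0$. Since $x_{n+1}/x_n\to1$, we obtain $\bar F(x)=o(x^{-\beta^*})$. This last argument uses only finite variance and one bandwidth, which justifies Remark 2.1. ∎

*Proof of Theorem 2.3.* By dominated convergence, as $\tau\to0$,

$$\mathbb Ee^{\mathrm i\tau\xi^2}-1-\mathrm i\tau\sigma^2=\mathrm i\tau\int_0^\infty(e^{\mathrm i\tau x}-1)\,\mathbb P(\xi^2>x)\,dx=c_0\psi(\tau)+o(|\tau|^\gamma).$$

Let $S=m^{-1/\gamma}\sum\omega_i\xi_i^2$. Since $\omega$ is local and $\sum\omega_i=0$,

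$$\log\mathbb Ee^{\mathrm i\tau S}=\frac{c_0}m\sum_i\psi(\tau\omega_i)+o(1).$$

By Lemma 4.1(4), this converges to $\log\mathbb Ee^{\mathrm i\tau\mathcal S}$.

With $\ell_i=m^{-1/\gamma}\omega_i$, we have $\sum\ell_i^2\to0$ and $\Sigma\le C\sum|\ell_i|^\gamma\le C$. By Lemma 4.3(2), $M/r$ and $S$ have independent limits. In (4.3), take

$$\mathcal G_n=\sqrt m\,(M+b^pU(w))/D,\qquad\mathcal S_n=m\sigma^2g\,S/D .$$

The result follows from $r\sim\sigma^2\sqrt m$, $U(w)=O_{\mathbb P}(\sqrt m)$ and $D/m\to\sigma^2g$ in probability. ∎

*Proof of Theorem 2.4.* Here $m\asymp n^{2\rho/(2\rho+1)}$ and $b^{2p}\asymp m^{-p/\rho}$. By Proposition 2.1(2), the stated risk bound is equivalent to

$$\mathbb E(\widetilde a_s(u)-\bar a_n)^2=O(1/m). \tag{4.16}$$

Since $K\ge0$ has compact support, we have $|\bar a_n|\le\|a_s\|_\infty$ and $|w_t|\le CK_t$. Consequently $|Q(w)|\le CD$ and $|\omega_i|\le C\nu_i$.

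**a. Sufficiency.** Since $\xi$ is non-degenerate, there is $\delta>0$ such that $\mathbb P(|x+\xi|\ge\delta)\ge\delta$ for all $x$. We have $D\ge\delta^2\sum_IK_t\mathbf 1_{|X_{t-1}|\ge\delta}$. Each indicator has conditional mean at least $\delta$, given the noise up to time $t-2$. Chebyshev's inequality for the associated martingale gives $\mathbb P(D<cm)\le C/m$. By (4.3) and Lemma 4.1(2),

$$\mathbb E(\widetilde a_s(u)-\bar a_n)^2\le\frac Cm+Cb^{2p}\,\mathbb E\Big(1\wedge\frac{Q(w)^2}{m^2}\Big).$$

Write

$$Q(w)=U(w)+\sum\omega_i(\xi_i^2\wedge m)+\sum\omega_i(\xi_i^2-m)_+ .$$

The first two terms are centred, with variances at most $Cm$ and $Cm\,\mathbb E(\xi^4\wedge m^2)$. In the third, the part indexed by $\mathcal W$ vanishes except with probability at most $Cm\bar F(\sqrt m)\le C\,\mathbb E(\xi^4\wedge m^2)/m$. The remaining part is bounded in $\mathbb L^1$. Therefore

$$m\,\mathbb E(\widetilde a_s(u)-\bar a_n)^2\le C+Cb^{2p}\,\mathbb E(\xi^4\wedge m^2).$$

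The tail condition gives $\mathbb E(\xi^4\wedge m^2)\le Cm^{p/\rho}$, and (4.16) follows.

**b. Necessity.** Only the case $p<\rho$ needs proof. By Lemma 4.1(4), at least $cm$ indices satisfy $|\omega_i|\ge c$, and hence $\nu_i\ge c'$. For each of them, let

$$E_i=\Big\{\xi_i^2>C_2m,\ \ \sum_{l\ne i}\nu_l\xi_l^2\le C_1m\Big\}.$$

For $C_1$ large, independence and Markov's inequality give $\mathbb P(E_i)\ge\bar F(\sqrt{C_2m})/2$. For $C_2>C_1/c'$, these events are disjoint. By Lemma 4.1(2), the event

$$E=\Big(\bigcup_iE_i\Big)\cap\{|U(K)|+|U(w)|\le m\}$$

has probability at least $cm\bar F(\sqrt{C_2m})-C/m$.

If $C_2$ is large enough, then on $E\cap E_i$ we have $m\le D\le C\xi_i^2$ and $|Q(w)|\ge c\xi_i^2$. Since $\bar a_n$ stays away from $\pm A_0$, (4.3) gives

$$|\widetilde a_s(u)-\bar a_n|+|M|/m\ge cb^p\quad\text{on }E .$$

Under (4.16), taking second moments yields $b^{2p}\mathbb P(E)\le C/m$. Hence $\bar F(\sqrt{C_2m})\le Cm^{-2+p/\rho}$. Since $m_{n+1}/m_n\to1$, this is the required tail bound. ∎
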